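# The cost of a common line search in the extended supporting hyperplane algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The extended supporting hyperplane algorithm makes one line search per iteration, on the maximum of the constraint functions. In this paper the cost of this choice is determined for $M$ real analytic pseudoconvex constraint functions. We assume a strictly feasible inner point, exact subproblem solutions and lexicographic tie-breaking. If at most $S$ integer assignments occur, the tolerance $\varepsilon$ is reached after $O(\log^{1+S(M-1)}(1/\varepsilon))$ MILP problems, uniformly over all linear objectives and all linear constraints within a fixed box. The exponent is sharp for every $M$ and $S$. It is attained with $M$ disc constraints and linear constraints depending on $\varepsilon$. In contrast, $O(\log(1/\varepsilon))$ MILP problems suffice if each constraint violated by more than $\varepsilon$ gets its own line search.

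**Keywords:** ESH; Convex MINLP; Iteration complexity; Pseudoconvexity; Cutting planes

## 1 Introduction

The supporting hyperplane method of Veinott [17] was extended to convex mixed-integer nonlinear programming (MINLP) in [11]. Eronen, Kronqvist, Westerlund, Mäkelä and Karmitsa [4] proved that the resulting ESH algorithm also converges for nonsmooth generalized convex constraints. At each iteration the algorithm solves a mixed-integer linear (MILP) problem, joins the solution to an inner point, and adds a supporting hyperplane where this segment leaves the feasible set.

The line search is common to all constraints, so only the constraints active at its end point produce hyperplanes. It was observed in [4] that this can leave ESH with one new hyperplane where a cutting plane method could add several. We ask how many MILP problems are lost in this way. With $M$ constraints one might expect to lose a factor of at most $M$. It turns out that the order of convergence changes, and that the new order depends on the integer variables.

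We consider real analytic pseudoconvex constraint functions, a strictly feasible inner point and exactly solved subproblems, with ties broken lexicographically. If the integer variables take at most $S$ different assignments, the worst-case number of MILP problems is of order

$$\log^{E}(1/\varepsilon),\qquad E=1+S(M-1).$$

Here the constraint functions, the inner point and a bounding box are fixed, and the worst case is taken over the linear data. The upper bound holds for all such constraint functions (Theorem 3.5), and the lower bound holds for $M$ discs (Theorem 4.2). Thus two quadratic constraints and $q$ binary variables can give the exponent $2^q+1$. Separate line searches reduce the exponent to one for all $M$ and $S$ (Theorem 3.6). We also give a fixed problem in four variables on which the algorithm of [11] does not converge linearly.

The results cover nonsmooth constraints that are maxima of analytic pseudoconvex pieces, provided that the gradient of an active piece is used as the subgradient. Then $M$ counts the pieces. Three of the four test problems of [4] have this form.

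Serrano, Schwarz and Gleixner [15] showed that ESH is Kelley's method [9] applied to a gauge function, and we use their point of view. For continuous problems, Topkis [16] gave an arithmetic rate for cutting plane methods, and Wolfe [19] gave a geometric rate under strong convexity. An example of Nemirovskii [7, Section XV.1] shows that Kelley's method can need a power of $1/\varepsilon$ iterations when ties are resolved unfavourably. Our bounds require neither strong convexity, nor a unique minimizer, nor a constraint qualification for fixed integer values.

Section 2 contains the geometric tools. The upper bounds are proved in Section 3. Section 4 presents the lower bounds and a consequence for the extended cutting plane (ECP) method.

## 2 Preliminaries

In this section we study a single constraint. Let $B\subset\mathbb R^n$ be a compact box, let $\Omega\supset B$ be open and convex, and let $p\in B$ be the inner point.

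**DEFINITION 2.1.** A function $g:\Omega\to\mathbb R$ is *admissible* if it is real analytic, $g(p)<0$, and it is pseudoconvex, that is, $g(y)<g(x)$ implies $\nabla g(x)^T(y-x)<0$. Its *violation function* at the level $\tau\in[0,\frac14]$ is

$$v(x)=\inf\{s>0\mid p+(x-p)/s\in\Omega,\ g(p+(x-p)/s)\le\tau\}-1 .$$

If $v$ is differentiable at $y$, we write $\ell_y(x)=v(y)+\nabla v(y)^T(x-y)$.

The level sets of a pseudoconvex function are convex, and $1+v$ is the gauge of one of them with respect to $p$. Hence $v$ is convex and $\ell_y\le v$. These level sets contain a fixed ball around $p$, so $v$ has a Lipschitz constant $\beta$ independent of $\tau$. All constants in this section depend only on $g$, $B$ and $p$, unless a further parameter is indicated.

Part (iii) of the next lemma is the observation of [15].

**LEMMA 2.2.** *Let $g$ be admissible. There are $\eta>0$ and $\kappa\ge1$ such that the following hold for all $\tau\in[0,\frac14]$ and $y\in B$.*

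(i) *The numbers $v(y)$ and $g(y)-\tau$ have the same sign.*

(ii) *The function $v$ is continuous in $(\tau,y)$, and analytic in $(\tau,y)$ near every point where $v(y)\ge-2\eta$.*

(iii) *If $g(y)\ge\tau$, there is exactly one $\hat y\in[p,y]$ with $g(\hat y)=\tau$, and $\ell_y$ is a positive multiple of $x\mapsto\nabla g(\hat y)^T(x-\hat y)$.*

(iv) *If $g(y)\ge\tau$, then $v(y)/\kappa\le g(y)-\tau\le\kappa v(y)$.*

*Proof.* By pseudoconvexity, $\nabla g(u)^T(u-p)>0$ whenever $g(u)>g(p)$. Thus $g$ increases strictly along a ray from $p$ once it has exceeded $g(p)$. This gives (i), the uniqueness of $\hat y=p+(y-p)/(1+v(y))$, and the continuity of $v$ in $\tau$. Joint continuity follows from the uniform Lipschitz bound.

Apply the implicit function theorem to $g(p+(y-p)/(1+v))=\tau$. It shows that $v$ is analytic near the compact set $\{(\tau,y)\in[0,\frac14]\times B\mid v(y)\ge0\}$, and that on this set

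$$\nabla v(y)=\frac{\nabla g(\hat y)}{\nabla g(\hat y)^T(\hat y-p)} .$$

This proves (iii), and (ii) follows by compactness. Finally, with $u_s=p+s(\hat y-p)$,

$$g(y)-\tau=\int_1^{1+v(y)}\frac{\nabla g(u_s)^T(u_s-p)}{s}\,ds .$$

The integrand lies between two positive constants, because $s$ is bounded and $u_s$ belongs to the compact set $\{u\in B\mid g(u)\ge0\}$. This proves (iv). □

Analyticity is used through the following inequality of Bernstein type. The argument by a finitely generated ideal of Taylor coefficients is standard, see [5]. We include it to obtain the precise form needed.

**LEMMA 2.3.** *Let $\Lambda$ be a compact subset of a Euclidean space and let $\varphi$ be analytic near $\Lambda\times[0,1]$. There is $A_0$ such that*

$$\int_0^1|\varphi(\lambda,t)|\,dt\le A_0\int_{1/4}^{3/4}|\varphi(\lambda,t)|\,dt\qquad\text{for all }\lambda\in\Lambda .$$

*Proof.* By compactness it suffices to work near one $\lambda_0\in\Lambda$. Say that an interval $I'$ *controls* an interval $I$ if $\int_I|\varphi|\le \text{const}\cdot\int_{I'}|\varphi|$ for all $\lambda$ near $\lambda_0$.

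Fix $t_0\in[0,1]$ and expand $\varphi(\lambda,t_0+s)=\sum_j a_j(\lambda)s^j$. The ring of analytic germs at $\lambda_0$ is Noetherian, so for some $e$ the germs $a_0,\dots,a_e$ generate an ideal containing every $a_j$. Put $P=\sum_{j\le e}a_js^j$. The analytic germ $(\varphi-P)/s^{e+1}$ is a combination of $a_0,\dots,a_e$ with formal power series as coefficients. By Krull's intersection theorem the coefficients can be chosen analytic. Hence $|\varphi-P|\le C|s|^{e+1}\sum_{j\le e}|a_j|$ near $(\lambda_0,0)$.

Let $\|a\|_r=\sum_{j\le e}|a_j|r^j$. For small $r$ and $|s|\le r$ we get

$$|P|\le\|a\|_r,\qquad |\varphi-P|\le Cr\|a\|_r .$$

By the equivalence of norms on polynomials of degree at most $e$, the mean of $|P|$ over $[-r,-r/2]$ is at least $c_e\|a\|_r$, where $c_e>0$. Therefore $[t_0-r,t_0-r/2]$ controls $[t_0-r,t_0+r]$ for all small $r$.

Now take for $t_0$ the supremum of those $t\le1$ for which $[\frac14,\frac34]$ controls $[\frac14,t]$. By the previous paragraph it also controls $[\frac14,t_0+r]$ for some $r>0$. Hence it controls $[\frac14,1]$. The left end is treated symmetrically. □

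We measure the curvature of $v$ between two points in two ways:

$$D(x,z)=v(x)-\ell_z(x),\qquad J(x,z)=\frac{v(x)+v(z)}2-v\Big(\frac{x+z}2\Big).$$

The next lemma shows that they are comparable. Estimates of this kind for convex hypersurfaces of finite type go back to Bruna, Nagel and Wainger [2].

**LEMMA 2.4.** *Let $g$ be admissible and $U=\{x\in B\mid v(x)\ge-\eta\}$. There is $A\ge2$ such that for all $\tau\in[0,\frac14]$ and $x,z,u\in U$*

$$2J(x,z)\le D(x,z)\le A\,J(x,z),\tag{1}$$

$$J(x,z)\le A\max\{J(x,u),J(z,u)\}.\tag{2}$$

*Proof.* The quantity $J$ does not change if $v$ is replaced by the nonnegative function $v-\ell_u$. Hence $2J(x,z)\le D(x,u)+D(z,u)$. The choice $u=z$ gives the first inequality in (1). The same estimate gives (2) once the second inequality in (1) is known.

Let $h(t)=v(z+t(x-z))$ for $t\in[0,1]$. The difference between the chord of $h$ and $h$ is concave and nonnegative, so it is at most $2J(x,z)$. If $h<-2\eta$ somewhere, then $J(x,z)>\eta/2$, and the claim follows from $D(x,z)\le2\beta\operatorname{diam}B$.

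The triples $(\tau,x,z)\in[0,\frac14]\times B\times B$ for which $h\ge-2\eta$ on $[0,1]$ form a compact set. By Lemma 2.2 (ii), Lemma 2.3 applies to $h''\ge0$ on this set. We obtain

$$D(x,z)=\int_0^1(1-t)h''\,dt\le A_0\int_{1/4}^{3/4}h''\,dt\le4A_0\int_0^1\min\{t,1-t\}\,h''\,dt=8A_0J(x,z).\qquad\square$$

Let $\delta>0$. Points $y_1,\dots,y_N\in B$ form a *$\delta$-chain* if $v(y_i)\ge\delta$ for all $i$ and $\ell_{y_i}(y_j)\le0$ for $i<j$. The following lemma is our main tool. It says that the slightly infeasible points cut off by a long chain have a deeply feasible midpoint.

**LEMMA 2.5.** *Let $g$ be admissible. For every $R\ge1$ there is an integer $N_R$, independent of $\tau$ and $\delta$, with the following property. Let $y_1,\dots,y_N$ be a $\delta$-chain and let $z_1,\dots,z_N\in B$ satisfy*

$$\ell_{y_i}(z_i)>0,\qquad v(z_i)\le R\delta .$$

(i) *If $N>N_R$, then $v((z_i+z_j)/2)\le-R\delta$ for some $i\ne j$.*

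(ii) *If an affine function $\ell\le v$ is positive at every $z_i$, then $N\le N_R$.*

*Proof.* Suppose that $v((z_i+z_j)/2)>-R\delta$ for all $i\ne j$. Then $J(z_i,z_j)\le2R\delta$. We have $v(z_i)>0$ and $D(z_i,y_i)<R\delta$, so $z_i\in U$ and $J(z_i,y_i)\le R\delta/2$. Two applications of (2) give $J(y_i,y_j)\le2A^2R\delta$. On the other hand, $D(y_j,y_i)\ge\delta$ for $i<j$. By (1),

$$J(y_i,y_j)\ge\delta/A\quad\text{and}\quad D(y_j,y_i)\le2A^3R\delta\qquad\text{for all }i\ne j.\tag{3}$$

Choose $\theta>0$ with $\theta\le1/(2A^5R)$ and $\theta\beta\operatorname{diam}B\le\eta$. Let $T$ be the convex hull of the chain, and let $T_i=y_i+\theta(T-y_i)\subset T$. Every $u\in T_i$ lies in $U$. The function $D(\cdot,y_i)$ is convex and vanishes at $y_i$, so (1) and (3) give $J(u,y_i)\le\theta A^3R\delta$.

If $u\in T_i\cap T_j$ with $i\ne j$, then (2) yields $J(y_i,y_j)\le\theta A^4R\delta<\delta/A$, contradicting (3). Thus the sets $T_i$ are disjoint. Comparing volumes in the affine hull of $T$ gives $N\le\theta^{-n}$. This proves (i) with $N_R=\lfloor\theta^{-n}\rfloor$.

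In case (ii), $v\ge\ell>0$ at all the midpoints, so (i) gives the claim. □

Let $Y\subset\mathbb R^n$ be the set of points at which $q$ prescribed coordinates are integers. We also need the mixed-integer Helly theorem.

**THEOREM 2.6.** *If finitely many convex sets have no common point in $Y$, then some subfamily of at most $2^q(n-q+1)$ sets has no common point in $Y$.*

*Proof.* See [1, 8]. The case $q=n$ is due to Doignon [3]. □

## 3 The ESH algorithm

In this section we first state the algorithm and record the only property of the MILP solutions that the upper bounds use. We then count the iterations for the two kinds of line search.

### 3.1 The problem and the algorithm

We study the problem

$$\min\ c^Tx\quad\text{s.t.}\quad g_m(x)\le0,\ \ m=1,\dots,M,\qquad x\in L\cap Y,\tag{P}$$

where $L\subset B$ is a polytope and $g_1,\dots,g_M$ are admissible. Put $F=\max_m g_m$. The *assignment* of a point of $Y$ is the vector of its integer coordinates. A continuous problem has one assignment.

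The problem $(\mathrm{MILP}_k)$ is to minimize $c^Tx$ over the points of $L\cap Y$ that satisfy the cuts generated before iteration $k$.

**Algorithm 3.1** The ESH algorithm

Choose $0<\varepsilon\le\frac12$ and $0\le\tau\le\varepsilon/2$. For $k=1,2,\dots$ do the following.

1. If $(\mathrm{MILP}_k)$ is infeasible, stop. Otherwise let $y^k$ be its lexicographically smallest optimal solution.
2. If $F(y^k)\le\varepsilon$, stop.
3. Find $x^k\in[p,y^k]$ with $F(x^k)=\tau$.
4. Add the cut $\nabla g_m(x^k)^T(x-x^k)\le0$ for one or more of the indices $m$ with $g_m(x^k)=\tau$.

The level $\tau=0$ corresponds to [11] and $\tau=\varepsilon/2$ to [4]. The lexicographic rule has no effect when the MILP solutions are unique.

Let $v_m$ be the violation function of $g_m$. We take the constants of Section 2 to be common to all $m$. The *depth* of iteration $k$ is

$$\delta_k=\max_m v_m(y^k).$$

By Lemma 2.2, the constraints active at $x^k$ are those with $v_m(y^k)=\delta_k$, and their cuts are the linearizations of $v_m$ at $y^k$. In particular, $y^k$ is cut off. Later solutions satisfy all earlier cuts. Hence any solutions at which constraint $m$ is cut and $v_m\ge\delta$ form, in chronological order, a $\delta$-chain for $v_m$.

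If $y\in B$ and $g_m(y)>\varepsilon$, then $\varepsilon/(2\kappa)\le v_m(y)\le\beta\operatorname{diam}B$. This range is covered by

$$K=O(\log(1/\varepsilon))\tag{4}$$

dyadic intervals $[\bar\delta,2\bar\delta)$.

By a *block* we mean a nonempty finite set of consecutive iterations at which the algorithm does not stop.

**LEMMA 3.1.** *Let $I$ be a block. Every $z\in\operatorname{conv}\{y^k\mid k\in I\}\cap Y$ violates a cut generated in $I$.*

*Proof.* Order $\mathbb R^n$ by comparing the vectors $(c^Tx,x_1,\dots,x_n)$ lexicographically. Then $y^k$ is the least feasible point of $(\mathrm{MILP}_k)$, and the sequence $(y^k)$ increases. Let $k$ be the last iteration of $I$. The set of points not exceeding $y^k$ is convex, so $z$ does not exceed $y^k$.

The point $z$ lies in $L\cap Y$ and satisfies the cuts generated before $I$. If it also satisfied those generated in $I$, it would be feasible in $(\mathrm{MILP}_k)$ and hence equal to $y^k$. But $y^k$ is cut off at iteration $k$. □

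### 3.2 One common line search

The proof has two parts. We define what it means for a constraint to be settled for an assignment, and show that no assignment can have all its constraints settled. We then show that lengthening a block by a factor $O(\log(1/\varepsilon))$ forces one more settled pair.

**DEFINITION 3.2.** Let $I$ be a block, $\sigma$ an assignment and $m$ a constraint index. Denote by $P_\sigma(I)$ the convex hull of the points $y^k$, $k\in I$, with assignment $\sigma$. The pair $(\sigma,m)$ is *settled in $I$* if there are $w\in P_\sigma(I)$ and $\omega>0$ such that

$$v_m(w)\le-M\omega\qquad\text{and}\qquad v_i(w)\le\omega\quad\text{for all }i .$$

A pair settled in a block is settled in every larger block. The scales $\omega$ of different pairs may be unrelated. The next lemma compensates for this by weighting.

**LEMMA 3.3.** *Let $I$ be a block and let an iteration of $I$ have assignment $\sigma$ and depth $\delta$. There are $z\in P_\sigma(I)$ and an index $m$ such that*

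(i) *$v_i(z)\le(M+1)\delta$ for all $i$;*

(ii) *$z$ violates a cut generated in $I$ from constraint $m$;*

(iii) *$(\sigma,m)$ is not settled in $I$.*

*Proof.* Let $y$ be the MILP solution of the given iteration. Let $W$ be the set of indices $j$ for which $(\sigma,j)$ is settled in $I$, with witnesses $w_j$ and $\omega_j$. Put

$$\Theta=1+\sum_{j\in W}\frac{\delta}{\omega_j},\qquad z=\frac1\Theta\Big(y+\sum_{j\in W}\frac{\delta}{\omega_j}\,w_j\Big).$$

By convexity, $\Theta v_i(z)\le(1+|W|)\delta$ for every $i$. Since $\Theta\ge1$, this proves (i). For $i\in W$ we get

$$\Theta v_i(z)\le\delta+(|W|-1)\delta-M\delta\le0 .$$

Since $z\in P_\sigma(I)\subset Y$, Lemma 3.1 gives (ii) for some $m$. Then $v_m(z)>0$, so $m\notin W$. □

**LEMMA 3.4.** *Suppose that the MILP solutions have at most $S$ different assignments. Let $R=2M(M+1)$ and $Q=SMKN_R+1$. For every integer $t\ge0$, at least $t$ pairs are settled in every block of $Q^t$ iterations.*

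*Proof.* We use induction on $t$, the case $t=0$ being trivial. Suppose that at most $t$ pairs are settled in a block $I$ of $Q^{t+1}$ iterations. Divide $I$ into $Q$ blocks of $Q^t$ iterations. By the induction hypothesis, each of them has exactly the same settled pairs as $I$.

In each small block apply Lemma 3.3 to an iteration of *smallest* depth $\delta$. We obtain an assignment $\sigma$, a point $z$ and an index $m$ such that $(\sigma,m)$ is not settled in $I$. The point $z$ violates a cut of constraint $m$ generated at a solution $y'$ of the same small block. By the choice of $\delta$, we have $v_m(y')\ge\delta$.

By the pigeonhole principle, more than $N_R$ small blocks have the same $\sigma$, the same $m$ and the same dyadic interval $[\bar\delta,2\bar\delta)$ containing $\delta$. Their points $y'$ form a $\bar\delta$-chain for $v_m$. Their points $z$ satisfy $v_i(z)\le\omega$ for all $i$, where $\omega=2(M+1)\bar\delta\le R\bar\delta$.

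By Lemma 2.5 (i), two of these points $z$ have a midpoint $w$ with $v_m(w)\le-R\bar\delta=-M\omega$. By convexity, $w\in P_\sigma(I)$ and $v_i(w)\le\omega$ for all $i$. Thus $(\sigma,m)$ is settled in $I$, a contradiction. □

We can now state the upper bound.

**THEOREM 3.5.** *Let $g_1,\dots,g_M$ be admissible. There is a constant $C$, depending only on these functions, $B$ and $p$, with the following property. For every $c$ and every polytope $L\subset B$, if the MILP solutions have at most $S\ge1$ different assignments, then Algorithm 3.1 stops after at most*

$$\big(C\,S\log(1/\varepsilon)\big)^{1+S(M-1)}$$

*MILP problems.*

*Proof.* By Lemma 3.3 (iii), an assignment occurring in a block belongs to at most $M-1$ settled pairs. Other assignments belong to none. Hence no block has more than $S(M-1)$ settled pairs. By Lemma 3.4 there is no block of $Q^{1+S(M-1)}$ iterations. The claim follows from (4). □

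### 3.3 Separate line searches

Next we give each violated constraint its own line search. The modification itself is not new; compare the root search options of the solver SHOT [13].

**Algorithm 3.2** The ESH algorithm with separate line searches

Proceed as in Algorithm 3.1, but replace steps 3 and 4 by the following step.

3′. For every $m$ with $g_m(y^k)>\varepsilon$, find $x^{k,m}\in[p,y^k]$ with $g_m(x^{k,m})=\tau$, and add the cut $\nabla g_m(x^{k,m})^T(x-x^{k,m})\le0$.

The cuts are again linearizations of the functions $v_m$ at $y^k$. Thus Lemma 3.1 and the observation on $\delta$-chains remain valid.

**THEOREM 3.6.** *Let $g_1,\dots,g_M$ be admissible. There is a constant $C$, depending only on these functions, $B$ and $p$, such that Algorithm 3.2 stops after at most $C\log(1/\varepsilon)$ MILP problems for every $c$ and every polytope $L\subset B$.*

*Proof.* Let $I$ be a block and let $G\subset B$ be convex. Call a constraint *relevant* to $(I,G)$ if one of its cuts generated in $I$ is violated by a point of $G$. Let $T_t$ be the supremum of $|\{k\in I\mid y^k\in G\}|$ over all pairs $(I,G)$ with at most $t$ relevant constraints. Every solution violates its own cuts, so $T_0=0$. It suffices to show that $T_M=O(K)$.

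Consider a pair $(I,G)$ with at most $t$ relevant constraints, where $t\ge1$. Let $P$ be the convex hull of the solutions to be counted. By Lemma 3.1, no point of $P\cap Y$ satisfies all the cuts of $I$. By Theorem 2.6, the same is true for a selection of at most $\nu=2^q(n-q+1)$ of these cuts. Each solution to be counted therefore violates a selected cut.

Fix a selected cut $\ell\le0$ that is violated by at least one of these solutions. It comes from a relevant constraint $m$, and we scale it so that $\ell\le v_m$. We count in two groups the solutions that violate it.

The solutions with $g_m>\varepsilon$ generate cuts from constraint $m$. Those with $v_m\in[\bar\delta,2\bar\delta)$ form a $\bar\delta$-chain. Lemma 2.5 (ii) with $z_i=y_i$ bounds their number by $N_2$. The first group thus has at most $KN_2$ members.

The remaining solutions lie in the convex set

$$G'=\{x\in G\mid \ell(x)>0,\ g_m(x)\le\varepsilon\},$$

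on which $0<v_m\le\kappa\varepsilon$. Consider the iterations at which a cut of constraint $m$ removes a point of $G'$. Their solutions form an $\varepsilon/(2\kappa)$-chain. By Lemma 2.5 (ii) there are at most $N'=N_{2\kappa^2}$ such iterations. Deleting them from $I$ leaves at most $N'+1$ blocks $I'$, and constraint $m$ is not relevant to any $(I',G')$. The second group thus has at most $N'+(N'+1)T_{t-1}$ members.

Altogether,

$$T_t\le\nu\big(KN_2+N'+(N'+1)T_{t-1}\big).$$

Hence $T_M=O(K)$. □

## 4 Lower bounds & examples

In this section we explain why a tie-breaking rule is needed and show that the exponent in Theorem 3.5 cannot be lowered. We then study a small fixed problem and compare ESH to ECP.

### 4.1 On the tie-breaking rule

Take $c=0$, $p=0$, $L=[-2,2]^n$, no integer variables and the single constraint $\|x\|^2-1\le0$. Every feasible point of every subproblem is optimal. On the sphere of radius $\sqrt{1+2\varepsilon}$ one can choose of the order of $\varepsilon^{-(n-1)/2}$ points at mutual angles of at least $\sqrt{2\varepsilon}$. None of them is cut off by the hyperplane generated from another. A solver free to choose among ties may therefore return them all. This is the mechanism of Nemirovskii's example [7].

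### 4.2 Example problem 1

Fix $M$ and $S$, and put $E=1+S(M-1)$ and $q=\lceil\log_2S\rceil$. The variables are $u_1,\dots,u_M\in[-2,2]^2$, a binary vector $s\in\{0,1\}^q$ and $t\in[0,1]$. The problem is

$$\min\ t\quad\text{s.t.}\quad\|u_m\|^2-1\le0,\ \ m=1,\dots,M,\qquad(u,s,t)\in L.\tag{P1}$$

The inner point is $p=(0,0,1)$. We first design a sequence of cuts, and then a polytope $L$ that forces the algorithm to follow it.

**Intervals and cuts.** Let $\rho=\sqrt{1+\tau}$ and $e(\theta)=(\cos\theta,\sin\theta)$. The cut of disc $m$ at the angle $\theta$ is $e(\theta)^Tu_m-\rho\le0$. For a possibly degenerate interval $H=[\alpha,\alpha']\subset[0,1]$ put

$$\pi(H)=\frac{\rho\,e((\alpha+\alpha')/2)}{\cos((\alpha'-\alpha)/2)} .$$

For $\theta\in[0,1]$, the point $\pi(H)$ violates the cut at $\theta$ exactly when $\theta$ is interior to $H$. It lies on the cut when $\theta$ is an end point of $H$.

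The norm of $\pi(H)$ increases with the length of $H$. Suppose that each $u_m$ has the form $\pi(H)$ and that one of the intervals is strictly the longest. Then only its disc is active after the common line search, and the cut is made at its midpoint.

**The sequence of cuts.** Let $b\ge1$ be an integer. Define $\lambda_1,\dots,\lambda_{E+1}$ by

$$\lambda_{E+1}=\frac1{2E},\qquad\lambda_{l+1}=b^{l-1}2^b\lambda_l .$$

Choose disjoint closed intervals $Z_1,\dots,Z_E\subset[0,1]$, where $Z_l$ has length $\lambda_{l+1}$. Divide $Z_l$ into $b^{l-1}$ cells of length $2^b\lambda_l$. There will be $E$ *stages*, and stage $l$ cuts the disc $m(l)$ with $m(l)\equiv l\pmod M$. We execute Run(1), where Run($l$) is the following procedure.

1. Let $X_l$ be the leftmost unused cell of $Z_l$.
2. For $i_l=1,\dots,b$:
   - if $l<E$, call Run($l+1$);
   - make a *step* of stage $l$, which records the cut of disc $m(l)$ at the midpoint of $X_l$;
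   - replace $X_l$ by its right half.

This produces $N=b+b^2+\dots+b^E$ steps. The *address* of a step of stage $l$ is $(i_1,\dots,i_l)$. The angles recorded at stage $l$ increase strictly and are interior to $Z_l$.

**The points.** Choose distinct vectors $s^1=0,s^2,\dots,s^S\in\{0,1\}^q$ and put $a_\sigma=1+(\sigma-1)(M-1)$. The *owner* of stage 1 is $\sigma=1$. The owner of a stage $l\ge2$ is the index $\sigma$ with $a_\sigma<l\le a_\sigma+M-1$.

Consider a step of stage $l$ with owner $\sigma$, and write $a=a_\sigma$. Let $\theta_j$ be the last angle recorded at stage $j$ before this step, or $\min Z_j$ if there is none. For $j=a,\dots,a+M-1$ put

$$H_j=\begin{cases}[\theta_a,\max Z_a], & j=a,\\ X_j, & a<j\le l,\\ \{\theta_j\}, & j>l.\end{cases}$$

These $M$ stages use the $M$ different discs. The *point of the step* is given by $u_{m(j)}=\pi(H_j)$ and $s=s^\sigma$. Note that $H_1=X_1$ when $\sigma=1$, because $Z_1$ has only one cell.

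Thus each assignment after the first uses one disc to follow the cuts of the previous assignment. It uses the other $M-1$ discs for nested bisections of its own. This is the source of the exponent $E$.

**LEMMA 4.1.** *The point of step $k$ has the following properties.*

(i) *It satisfies the cuts of all earlier steps.*

(ii) *It has $F>\lambda_1^2$, and the common line search from it generates exactly the cut of step $k$.*

(iii) *Some nonnegative combination $\phi_k$ of the left sides of earlier cuts vanishes at it and is positive at every earlier point with the same owner.*

*Proof.* (i) The earlier angles of stage $j$ do not exceed $\min H_j$, and the angles of other stages lie outside $Z_j$.

(ii) The interval $H_l=X_l$ has length at least $2\lambda_l$. For $j<l$, the length of $H_j\subset Z_j$ is at most $\lambda_{j+1}\le\lambda_l$, and for $j>l$ it is zero. Thus $H_l$ is strictly the longest. Moreover, $F\ge\tan^2\lambda_1>\lambda_1^2$.

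(iii) For $j=a,\dots,a+M-1$, let $\psi_j$ be the left side of the cut of stage $j$ at the angle $\min H_j$ if this cut has already been recorded. Otherwise let $\psi_j=0$. All the $\psi_j$ vanish at the current point.

We claim that at each earlier point with the same owner, the vector $(\psi_a,\dots,\psi_{a+M-1})$ is nonzero and its first nonzero entry is positive. Let $(i_1,\dots,i_l)$ be the current address and $(i_1',\dots,i'_{l'})$ the earlier one. Either they first differ at a position $j$, where $i_j'<i_j$, or the earlier address properly extends the current one. This gives three cases.

- *The first difference is at $j\le a$.* The step with address $(i_1',\dots,i_a')$ precedes the current step but does not precede the earlier one. Hence the current $\theta_a$ is a recorded angle interior to the earlier $H_a$, and $\psi_a>0$.

- *The first difference is at $j>a$.* The two steps have the same intervals $H_a,\dots,H_{j-1}$, so $\psi_a,\dots,\psi_{j-1}$ vanish. Both steps occur in the same call of Run($j$). The left end point of the current $X_j$ is a recorded angle interior to the earlier $X_j$. Hence $\psi_j>0$.

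- *The earlier address extends the current one.* Since the owners agree, $l+1\le a+M-1$. The two steps have the same intervals $H_a,\dots,H_l$. The current $\theta_{l+1}$ is the last angle of the call of Run($l+1$) just completed. It is interior to all $b$ intervals bisected at stage $l+1$ in that call. Hence $\psi_a,\dots,\psi_l$ vanish and $\psi_{l+1}>0$.

There are finitely many earlier points, so $\phi_k=\sum_j\zeta^j\psi_j$ has the required property for small $\zeta>0$. □

It remains to choose the objective values of these points.

**THEOREM 4.2.** *Let $M,S\ge1$, $E=1+S(M-1)$, $0<\varepsilon\le2^{-8E^2}$ and $0\le\tau\le\varepsilon/2$. There is a polytope $L$ in the above box, containing $p$ and admitting at most $S$ assignments, for which Algorithm 3.1 applied to (P1) makes at least*

$$\Big(\frac{\log_2(1/\varepsilon)}{4E^2}\Big)^{E}$$

*iterations without stopping. In each of these iterations the MILP solution is unique, and only one constraint is active at $x^k$.*

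*Proof.* Choose

$$b=\Big\lfloor\frac{\log_2(1/\varepsilon)-\log_2(4E^2)}{2E^2}\Big\rfloor\ \ge\ \frac{\log_2(1/\varepsilon)}{4E^2}.$$

Since $b\le2^b$, we have $\lambda_1\ge2^{-bE^2}/(2E)$, and hence $\lambda_1^2\ge\varepsilon$.

Let $\Gamma>1$. Let $y^k$ be the point of step $k$, completed by the coordinate $t_k=\Gamma^{k-N-1}$. Put $y^{N+1}=p$, with owner 1, and

$$L=\operatorname{conv}\{y^1,\dots,y^{N+1}\}.$$

By Lemma 4.1 (i) and (ii), it suffices to prove the following for large $\Gamma$ and each $k\le N$: the point $y^k$ is the only minimizer of $t$ over the points of $L\cap Y$ that satisfy the cuts of the first $k-1$ steps.

Write such a point as a convex combination $x=\sum_j\mu_jy^j$. Its binary part is a vertex of the unit cube, so all points with $\mu_j>0$ have the same owner $\sigma$. Put $\mu_-=\sum_{j<k}\mu_j$ and $\mu_+=\sum_{j>k}\mu_j$. We claim that

$$\mu_-\le C_0\,\mu_+\tag{5}$$

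with $C_0$ independent of $\Gamma$, $k$ and $x$.

If $\sigma$ owns no step before $k$, this is trivial. If $\sigma$ owns step $k$, put $\phi=\phi_k$. In the remaining case let $i<k$ be the last earlier step owned by $\sigma$, and let $\phi$ be $\phi_i$ plus a small positive multiple of the left side of cut $i$.

In both of the latter cases, $\phi(x)\le0$ and $\phi$ is positive at all points $y^j$ with $j<k$ and owner $\sigma$. Also $\mu_k\phi(y^k)=0$. There are finitely many such functions $\phi$, and none of them involves $t$. Expanding the inequality $\phi(x)\le0$ therefore gives (5).

By (5), the objective value at $x$ exceeds $t_k$ by at least

$$\mu_+(\Gamma-1)t_k-\mu_-t_k\ge\mu_+(\Gamma-1-C_0)\,t_k .$$

For $\Gamma>C_0+1$ this is positive unless $\mu_+=0$. In that case (5) gives $x=y^k$. Thus the algorithm makes all $N\ge b^E$ steps. □

Since only one constraint is active, generating all possible supporting hyperplanes at $x^k$, as tested in [4], does not help here. For $M=1$ the two algorithms coincide, so the order in Theorem 3.6 is also sharp.

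### 4.3 Example problem 2

The polytope in (P1) depends on $\varepsilon$ and has many vertices. Linear convergence also fails for the fixed problem

$$\begin{aligned}\min\quad&-2x_1-x_3-4x_4\\ \text{s.t.}\quad&g_1(x)=x_1^4+x_4^4-1\le0,\\ &g_2(x)=x_1^2+x_2^2+x_3^2-1\le0,\\ &0\le x_1\le\tfrac12,\quad-1\le x_2\le1,\quad0\le x_3\le2,\quad x_4\in\{0,1\}.\end{aligned}\tag{P2}$$

**THEOREM 4.3.** *Let $p=0$ and $\tau=0$. As $\varepsilon\to0$, Algorithm 3.1 needs $\Theta(\log^2(1/\varepsilon))$ MILP problems for (P2), whereas Algorithm 3.2 needs $O(\log(1/\varepsilon))$.*

*Proof.* The feasible point $(0,0,1,1)$ has objective value $-5$, and every point with $x_4=0$ has value at least $-3$. Hence all MILP solutions have $x_4=1$. The upper bounds follow from Theorem 3.5, with $S=1$ and $M=2$, and from Theorem 3.6.

For the lower bound, note that the iterates of Algorithm 3.1 do not depend on $\varepsilon$. We let the algorithm run without the stopping test.

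A cut of $g_1$ generated at a solution with $x_1=a\in(0,\frac12]$ reads, for $x_4=1$,

$$x_1\le a':=\frac{(1+a^4)^{3/4}-1}{a^3},\qquad\text{where }\ \tfrac23a\le a'\le\tfrac34a .$$

Put $a_0=\frac12$ and $a_{i+1}=a_i'$. *Phase $i$* consists of the iterations preceded by exactly $i$ cuts of $g_1$. Write $X=(x_1,x_2,x_3)$. A cut of $g_2$ has the form $\xi^TX\le1$, where $\xi$ is the unit direction of $X$ at the solution that generated it.

We show by induction over the iterations that every solution of phase $i$ satisfies

$$x_1=a_i,\qquad x_3\ge\sqrt{1-a_i^2}.\tag{6}$$

The current bound on $x_1$ is $a_i$, and the point $(a_i,0,\sqrt{1-a_i^2},1)$ satisfies all cuts. Comparing objective values gives the bound on $x_3$. By the induction hypothesis, all earlier normals satisfy $0<\xi_1\le\xi_3$. If $x_1<a_i$, then $(1,0,-1,0)$ would be a feasible direction of descent. This proves (6).

In phase $i$ we therefore have

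$$F\ge a_i^4\ge\tfrac1{16}\big(\tfrac23\big)^{4i}.\tag{7}$$

In particular, every phase is finite by Theorem 3.5.

At a solution, write $\|X\|=1/\cos r$ with $0\le r<\pi/2$. The angle between $X$ and any earlier normal $\xi$ is at least $r$, with equality for active cuts. Consequently only finitely many cuts of $g_2$ are generated with $\cos r<0.9$, since their normals are uniformly separated.

For large $i$ it follows that every normal from an earlier phase satisfies $\xi_1\ge0.9\,a_{i-1}\ge1.2\,a_i$. In phase $i$, the first coordinate of $X/\|X\|$ is at most $a_i$. Hence the angle between $X$ and such a normal is at least $a_i/5$.

With $x_1$ and $x_4$ fixed, the lexicographic solution $(x_2,x_3)$ is a vertex of a polygon. So for large $i$ one of the following holds.

- A bound on $x_2$ or $x_3$ is active. Then $\|X\|^2\ge2$ by (6), so $r\ge\pi/4$.
- A cut of $g_2$ from an earlier phase is active. Then $r\ge a_i/5$.
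- Two cuts of $g_2$ from the current phase are active. The angle between their normals is at most $2r$. It is at least $r'$, the value of $r$ at the solution that generated the later cut. Hence $r\ge r'/2$.

By induction, solution number $j=0,1,\dots$ of phase $i$ has $r\ge2^{-j}a_i/5$.

The line search can select $g_1$ only if $(1+a_i^4)^{1/4}\ge1/\cos r$, which implies $r\le a_i^2$. For large $i$, phase $i$ thus contains at least

$$\log_2\frac1{5a_i}\ge i\log_2\tfrac43-2$$

iterations. By (7), the algorithm must complete $\Omega(\log(1/\varepsilon))$ phases before $F\le\varepsilon$. Summing their lengths proves the lower bound. □

### 4.4 Comparison to ECP

The ECP method [18] adds the linearizations $g_m(y^k)+\nabla g_m(y^k)^T(x-y^k)\le0$ without a line search. For convex analytic constraint functions, the proofs of Sections 2 and 3 apply with $v_m=g_m$, $U=B$ and $\kappa=1$. Under the lexicographic rule, ECP therefore obeys the bound of Theorem 3.5 if it linearizes a most violated constraint. It obeys the bound of Theorem 3.6 if it linearizes every constraint violated by more than $\varepsilon$.

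For polynomial integer problems the constants become explicit and the dependence on $M$ disappears.

**THEOREM 4.4.** *Let all variables be integer. Let the $g_m$ be convex polynomials of degree at most $d$ with integer coefficients, and let $F\le G$ on $L$, where $d\ge2$ and $G\ge1$. Suppose that ECP uses the lexicographic rule and zero tolerance, and linearizes every violated constraint. Then it finds a minimizer or proves infeasibility after at most*

$$1+(2^{23}d^{10})^n(1+\log_2G)$$

*MILP problems.*

*Proof.* In the proof of Lemma 2.4, $h''$ is now a nonnegative polynomial of degree at most $d-2$. Its expansion in Legendre polynomials gives $\max_{[0,1]}h''\le d^2\int_0^1h''$. Hence at least half of this integral comes from points at distance at least $1/(4d^2)$ from both ends. It follows that $J\ge D/(16d^2)$, so we may take $A=16d^2$. The condition involving $\eta$ is not needed in Lemma 2.5, and thus $N_2=(4A^5)^n$.

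Consider any block. By Lemma 3.1 and Theorem 2.6, there are at most $2^n$ cuts such that every solution of the block violates one of them. A solution that violates a cut of $g_m$ satisfies $1\le g_m\le G$ and itself generates a cut of $g_m$. By Lemma 2.5 (ii), each selected cut accounts for at most $N_2$ solutions in each of at most $1+\log_2G$ dyadic intervals. Finally, $2^nN_2=(2^{23}d^{10})^n$. □

An exponential dependence on $n$ is unavoidable, by the example of Hijazi, Bonami and Ouorou [6]. For fixed $n$ and $d$ and rational data, the subproblems can be solved by Lenstra's algorithm [12], so this version of ECP runs in polynomial time. Polynomial solvability of such problems by other methods is known [10], and a different reduction of convex integer minimization to MILP problems is given in [14].

## 5 Concluding remarks

For analytic pseudoconvex constraints, a strictly feasible inner point, exact subproblem solutions and lexicographic tie-breaking, the worst-case number of MILP problems in the ESH algorithm was shown to have order $\log^{1+S(M-1)}(1/\varepsilon)$. With one constraint, the integer variables do not affect the exponent. With two or more, the cuts made for one assignment can repeatedly restart the work done for another, and each further assignment can add $M-1$ to the exponent. Separate line searches remove this effect at the price of at most $M$ line searches per iteration.

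The results describe the dependence on $\varepsilon$. The constants in the upper bounds grow at least exponentially with the dimension, so they do not predict iteration counts at moderate accuracy.

Three questions remain open here. We have shown that a single problem can attain the exponent 2, but the larger exponents were obtained only with linear constraints depending on $\varepsilon$. The lower bound uses $\lceil\log_2S\rceil$ binary variables, and we do not know whether the exponent stays bounded when $n$ and $M$ are fixed and only the ranges of the integer variables grow. Finally, our proofs use gradients of active pieces and do not cover the arbitrary Clarke subgradients allowed in [4].
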